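# Geometric ergodicity of the tail Markov chain and a Euclidean algorithm

Claude

*Autonomous unpublished manuscript*

Let $Z$ have a finite mean and a lower semicontinuous density that is positive on $(0,\infty)$ and zero elsewhere. The tail Markov chain moves from $x$ to $Z-x$, with $Z$ conditioned to exceed $x$. We prove that it is geometrically ergodic if and only if two conditions hold. The mean residual life of $Z$ must be $O(x)$, and the chain must be able to halve every large state in a bounded number of steps, with probability bounded away from zero. No monotonicity or regular variation is assumed. The second condition is arithmetic. Given the first, it is decided by running a subtractive Euclidean algorithm on the supports of the limit laws of $Z/x$ given $Z>x$, apart from a boundary case that these laws provably cannot settle. We also characterize geometric ergodicity for Markov chains generated by strict Archimedean copulas whose generator is regularly varying at one and has a continuous positive second derivative.

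*Keywords:* Archimedean copula; conductance; Euclidean algorithm; geometric ergodicity; mean residual life; palindrome; reversibility

## 1. Introduction

### 1.1. Slow tail Markov chains and the main results

Following Hobert, Marchev and Schweinsberg (2004), say that $Z$ satisfies assumption $\mathcal A$ if it has a lower semicontinuous density $f$ that is positive on $\mathbb R^+=(0,\infty)$ and vanishes elsewhere. Write
$$G(x)=\int_x^\infty f(z)\,dz,\qquad T(x)=\int_x^\infty G(z)\,dz,\qquad m(x)=\frac{T(x)}{G(x)}.$$
The *tail Markov chain* $\Phi=(\Phi_n)_{n\ge0}$ has transition density $f(x+y)/G(x)$. It is irreducible, aperiodic and reversible with respect to $G(x)\,dx$. Its mean after one step from $x$ is the mean residual life $m(x)=\mathrm E(Z-x\mid Z>x)$.

Building on the discrete results of Hobert and Schweinsberg (2002), Hobert *et al.* (2004) gave tests for recurrence and transience when $\mathrm EZ=\infty$ and the hazard rate is eventually non-increasing. When $\mathrm EZ<\infty$, the chain is positive recurrent. We ask what can make it slow in that case.

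Call $\Phi$ *geometrically ergodic* if there is an $r<1$ such that, from almost every starting point, the total variation distance to stationarity after $n$ steps is $O(r^n)$. Our first result shows that there are exactly two obstructions.

**Theorem 1.** *Suppose that $Z$ satisfies assumption $\mathcal A$ and $\mathrm EZ<\infty$. Then $\Phi$ is geometrically ergodic if and only if*
$$\limsup_{x\to\infty}\frac{m(x)}{x}<\infty \tag{1}$$
*and, for some integer $k$,*
$$\liminf_{x\to\infty}\ \Pr{}_x\Big(\min_{n\le k}\Phi_n\le x/2\Big)>0. \tag{2}$$

**Remark 1.** By the strong Markov property, $x/2$ can be replaced in (2) by $\gamma x$ for any $\gamma\in(0,1)$. The two conditions do not amount to a drift condition, since the limit in (1) may be huge and the one in (2) tiny. Indeed, neither direction of the theorem holds for reversible chains in general. A nearest-neighbour chain on $\{1,2,4,\dots\}$ satisfies both conditions whenever its downward probabilities are bounded below. A nearest-neighbour chain on $\mathbb Z^+$ never satisfies (2).

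We next express (2) in terms of $Z$. Let $\Lambda_x$ be the law of $Z/x$ given $Z>x$. Under (1), these laws are tight as $x\to\infty$. We call their subsequential weak limits the *limit laws* of $Z$. They are probability measures on $[1,\infty)$.

For $S\subset\mathbb R^+$, let $S^*$ be the smallest set that contains $S$ and obeys the rule
$$s,s'\in S^*\ \text{ and }\ s<s'<2s\quad\Longrightarrow\quad 2s-s'\in S^*. \tag{3}$$
For a limit law $\Lambda$ with support $S$, put $\kappa(\Lambda)=1$ if $1\in S$, and otherwise put
$$\kappa(\Lambda)=\inf\{s\in S^*:s>1\}.$$

**Theorem 2.** *Suppose that $Z$ satisfies assumption $\mathcal A$, that $\mathrm EZ<\infty$, and that (1) holds.*

(i) *If $\kappa(\Lambda)<2$ for every limit law $\Lambda$, then $\Phi$ is geometrically ergodic.*

(ii) *If $\kappa(\Lambda)>2$ for some limit law $\Lambda$, then $\Phi$ is not geometrically ergodic.*

The remaining case cannot be decided from the limit laws. Example 4 gives two variables with the same limit laws, only one of which generates a geometrically ergodic chain.

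**Remark 2.** If $s$ and $s+d$ lie in $S^*$, with $d>0$, then so does every positive term of $s-d,s-2d,\dots$. Hence the points of $S^*\cap(1,\infty)$ are at least $\kappa(\Lambda)-1$ apart, since otherwise such a progression would enter $(1,\kappa(\Lambda))$. So (1) can fail to be sufficient only if some limit law is carried by a subset of $[2,\infty)$ whose points are at least $1$ apart.

**Corollary 1.** *Suppose that $Z$ satisfies assumption $\mathcal A$, that $\mathrm EZ<\infty$, and that one of the following holds:*

(a) $\limsup_{x\to\infty}G(cx)/G(x)<1$ *for some* $c<2$;

(b) *$f$ is eventually non-increasing;*

(c) $\lim_{c\downarrow1}\liminf_{x\to\infty}G(cx)/G(x)=1$.

*Then $\Phi$ is geometrically ergodic if and only if (1) holds.*

**Proof.** Condition (1) is necessary by Theorem 1, so assume it. Under (a), every limit law charges $[1,c]$. Under (b), we have $\Lambda_x([1,3/2])\ge\Lambda_x([1,K])/(2K)$ for $K\ge 3/2$ and large $x$, so tightness gives (a). Under (c), the limit laws have no atoms, and Remark 2 applies. In each case Theorem 2(i) finishes the proof. □

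**Example 1.** Suppose that $G$ is regularly varying with index $-\beta$ and $\mathrm EZ<\infty$. Then (c) holds, and Karamata's theorem shows that $\Phi$ is geometrically ergodic exactly when $\beta>1$. This covers all the Pareto, inverse gamma and $F$ laws with finite mean.

Hobert *et al.* (2004) also attach a tail chain to a prior for the rate $\theta$ of an exponential observation $X$. For a proper prior with finite mean, (b) holds and $m(x)=\mathrm E(1/\theta\mid X=x)$. So that chain is geometrically ergodic exactly when the Bayes estimator of the mean is $O(x)$.

**Example 2.** Fix $b>1$ and $\beta>1$, and put $r=b^{-\beta}$. Let $N$, $W$ and $X$ be independent, where $\Pr(N=n)=(1-r)r^n$ for $n\ge0$, $W$ takes finitely many positive values, and $X\sim\mathrm{Exp}(1)$. Then
$$Z=b^NW\,I(N\ge1)+X$$
satisfies assumption $\mathcal A$. Also $G(x)\asymp x^{-\beta}$, so (1) holds.

Let $S_0=\{b^jw:j\in\mathbb Z,\ \Pr(W=w)>0\}$. Every limit law has support $\xi^{-1}S_0\cap(1,\infty)$ for some $\xi>0$, with the point $1$ possibly added when $\xi\in S_0$. Every $\xi\notin S_0$ occurs. Rule (3) only produces numbers smaller than its inputs. So $\Phi$ is geometrically ergodic if $S_0^*$ meets every interval $(\xi,2\xi)$, and it is not if $S_0^*$ misses an interval $(\xi,c\xi)$ with $c>2$.

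In particular, take $W=1$. Whatever the tail exponent $\beta$, the chain is geometrically ergodic for $b<2$ and not for $b>2$.

**Example 3.** In Example 2, take $b=12$ and let $W$ be uniform on $\{3,4,w\}$, where $4<w<6$.

If $w=5$, then $S_0^*$ is contained in $\{12^j\ell:j\in\mathbb Z,\ \ell=1,\dots,5\}$, which obeys (3) and misses $(5,12)$. The chain is not geometrically ergodic.

Now let $w$ be irrational, and start from the triple $\{3,4,w\}$. Rule (3) replaces a triple $\{s-d_1,s,s+d_2\}$ by $\{s-d_1,s-d_2,s\}$, whose gaps are $|d_1-d_2|$ and $\min(d_1,d_2)$. This is the subtractive Euclidean algorithm, so the gaps tend to zero. The middle point minus the sum of the gaps stays equal to $7-w>1$, so the rule always applies. By the progressions of Remark 2, $S_0^*$ is dense in $(0,1)$, and by scaling it is dense in $\mathbb R^+$. The chain is therefore geometrically ergodic for every irrational $w\in(4,6)$.

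### 1.2. Markov chains generated by Archimedean copulas

A *strict generator* is a convex decreasing bijection $\varphi:(0,1]\to[0,\infty)$. It defines the copula $C(u,v)=\varphi^{-1}(\varphi(u)+\varphi(v))$. Let $(U_n)$ be the stationary Markov chain in which $(U_0,U_1)$ has distribution function $C$.

Suppose that $\varphi^{-1}$ is the function $T$ built from a positive lower semicontinuous $f$. This holds whenever $\varphi''$ is continuous and positive on $(0,1)$. Then $(\varphi(U_0),\varphi(U_1))$ has density $f(x+y)$, so $\Phi_n=\varphi(U_n)$ is a stationary tail Markov chain. The change of variables is standard in copula theory (McNeil and Nešlehová, 2009; Longla, 2014).

Here $f$ may have infinite mass near $0$, as it does for the Gumbel copula. We therefore prove Theorems 1 and 2, and with them Corollary 1, under the following weaker hypothesis.

*Assumption $\mathcal B$.* The function $f:\mathbb R^+\to\mathbb R^+$ is lower semicontinuous, $\int_0^\infty zf(z)\,dz<\infty$, and $\liminf_{x\downarrow0}G(2x)/G(x)>1/2$.

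The closest earlier work concerns these copula chains. Chen, Wu and Yi (2009) proved geometric ergodicity for the Clayton and Gumbel families. Beare (2012) proved it for generators that are regularly varying at zero and at one and satisfy some further regularity conditions. Longla and Peligrad (2012) deduced $\rho$-mixing in those cases. These are all sufficient conditions. The next result is necessary and sufficient, and makes no regularity assumption on $\varphi$ at zero.

**Theorem 3.** *Let $\varphi$ be a strict generator whose inverse is built from a positive lower semicontinuous $f$, as above. Suppose that $\varphi(1-u)$ is regularly varying as $u\downarrow0$. Then $(U_n)$ is geometrically ergodic if and only if*
$$\limsup_{u\downarrow0}\frac{C(u,u)}{u}<1$$
*and $\varphi(U_n)$ satisfies (2). The second requirement can be omitted in each case of Corollary 1. Both requirements hold if $\varphi$ is regularly varying at zero.*

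Examples 2 and 3 show that the second requirement cannot be omitted in general.

Section 2 reduces geometric ergodicity to an isoperimetric inequality. Section 3 contains the two main arguments. One is a covering of $(0,Lt)$ by reflected copies of $(0,t)$, and the other constructs an almost invariant set around any state that cannot be halved. Section 4 proves the theorems and treats the boundary case.

## 2. Conductance and the mean residual life

From now on $f$ satisfies assumption $\mathcal B$, and the state space is $\mathbb R^+$. Write $\lambda$ for Lebesgue measure and $\mu(dz)=f(z)\,dz$. For a Borel set $A\subset\mathbb R^+$, put
$$\pi(A)=\int_AG(x)\,dx,\qquad \partial(A)=\int_A\int_{A^c}f(x+y)\,dy\,dx,$$
$$V_A(z)=\lambda(A\cap(0,z)),\qquad D_A(z)=\lambda\{x\in A\cap(0,z):z-x\notin A\}.$$
Substituting $z=x+y$ gives
$$\pi(A)=\int V_A\,d\mu,\qquad\partial(A)=\int D_A\,d\mu. \tag{4}$$
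Note that $D_A(z)=0$ when $A\cap(0,z)$ is a palindrome, that is, symmetric about $z/2$.

The first lemma is an edge-orientation argument in the spirit of Dodziuk (1984).

**Lemma 1.** *For every Borel set $A$, we have $\big|\int_A\{G(x)-2G(2x)\}\,dx\big|\le\partial(A)$.*

**Proof.** We have $G(x)-2G(2x)=\int_0^\infty\operatorname{sgn}(x-y)f(x+y)\,dy$. Integrate over $x\in A$. The contribution of $A\times A$ vanishes by antisymmetry. □

Let $\rho$ be the norm of the transition operator $P$ on the mean-zero functions in $L^2(\pi)$. An irreducible, aperiodic, reversible chain with a stationary distribution is geometrically ergodic if and only if $\rho<1$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). We combine this with the Cheeger argument of Lawler and Sokal (1988).

**Lemma 2.** *The chain $\Phi$ is geometrically ergodic if and only if there are $M,h>0$ such that*
$$\partial(A)\ge h\,\pi(A)\qquad\text{for all Borel }A\subset(M,\infty). \tag{5}$$

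**Proof.** We always have $\partial(A)\ge(1-\rho)\pi(A)\pi(A^c)/\pi(\mathbb R^+)$, so $\rho<1$ implies (5).

Conversely, assume (5). By Lemma 1 and assumption $\mathcal B$, after decreasing $h$ we can find $\delta>0$ such that $\partial(A)\ge h\pi(A)$ for $A\subset(0,\delta)$ as well. Increase $M$ until $M>\delta$ and $G(M)\le hG(\delta)/4$. For $A_0\subset(0,\delta)$ and $A_1\subset(M,\infty)$,
$$\int_{A_0}\int_{A_1}f(x+y)\,dy\,dx\le\lambda(A_0)G(M)\le\frac h4\,\pi(A_0).$$
Hence $\partial(A)\ge h\pi(A)/2$ for every $A$ disjoint from $I=[\delta,M]$.

With norms taken in $L^2(\pi)$, put
$$\mathcal E_\pm(v)=\frac12\iint\{v(x)\pm v(y)\}^2f(x+y)\,dx\,dy=\|v\|^2\pm\langle v,Pv\rangle\le2\|v\|^2.$$
If $v$ vanishes on $I$, then
$$\frac h2\|v\|^2\le\int_0^\infty\partial(\{v^2>t\})\,dt=\frac12\iint|v(x)^2-v(y)^2|f(x+y)\,dx\,dy\le\{\mathcal E_+(v)\mathcal E_-(v)\}^{1/2}.$$
So $\mathcal E_\pm(v)\ge h^2\|v\|^2/8$ for such $v$.

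Suppose that $\rho=1$. Then for one choice of sign there are mean-zero unit vectors $u_n$ with $\mathcal E_\pm(u_n)\to0$. Lower semicontinuity bounds $f$ away from zero on $[2\delta,2M]$. It follows that $\int_I(u_n-c_n)^2\,d\lambda\to0$, where $c_n=0$ for the plus sign and $c_n$ is the Lebesgue average of $u_n$ over $I$ for the minus sign.

The function $v_n=(u_n-c_n)1_{I^c}$ therefore differs from $u_n-c_n$ by $o(1)$ in norm. Thus $\mathcal E_\pm(v_n)\to0$, and so $\|v_n\|\to0$. This contradicts $\|u_n-c_n\|\ge1$. □

**Lemma 3.** *Condition (1) is equivalent to $\limsup_{x\to\infty}T(2x)/T(x)<1$, and it follows from (5). Under (1), there are $a\in(0,1]$ and $x_0$ such that, for $x\ge x_0$ and $K\ge2$,*
$$m(x)\le x/a,\qquad T(Kx)\le K^{-a}T(x),\qquad G(Kx)\le a^{-1}(K/2)^{-1-a}G(x). \tag{6}$$

**Proof.** Since $T(x)-T(2x)\le xG(x)$, the condition on $T$ implies (1). It follows from (5) because $\partial((x,\infty))=T(x)-T(2x)$.

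If $m(x)\le x/a$ for $x\ge x_0$, then $(\log T)'(x)\le-a/x$ there. This gives the second bound in (6) for all $K\ge1$, and hence the condition on $T$. The third bound follows from $G(Kx)\le T(Kx/2)/(Kx/2)$. □

## 3. Paths of reflections

A *word* $(z_1,\dots,z_j)$ acts on the real line by applying the reflections $y\mapsto z_i-y$ in turn. The *trajectory* of $y_0$ is the sequence $y_i=z_i-y_{i-1}$. We call it a *path* if all its points are positive, and an *$S$-path* if, in addition, every $z_i$ lies in $S$. Moving the starting point by $s$ moves every point of the trajectory by $\pm s$.

The chain itself follows the path with letters $Z_i=\Phi_{i-1}+\Phi_i$. Given the past, $Z_i$ has density $f/G(\Phi_{i-1})$ on $(\Phi_{i-1},\infty)$.

**Lemma 4.** *Let $x>0$, $\gamma\in[1/2,1)$ and $\eta\in(0,1]$. Let $I_1,\dots,I_j$ be intervals with $\mu(I_i)\ge\eta G(x)$. Suppose that every word in $I_1\times\dots\times I_j$ gives a path from $x$ to $(0,\gamma x]$. Then $\Pr_x(\min_{n\le j}\Phi_n\le\gamma x)\ge(\eta/2)^j$.*

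**Proof.** Suppose that $Z_l\in I_l$ for $l<i$, and that $y=\Phi_{i-1}>\gamma x$. Then $I_i\subset(y,\infty)$. If $G(y)\le2G(x)$, then $Z_i\in I_i$ with conditional probability at least $\eta/2$. If $G(y)>2G(x)$, then $Z_i\le x$ with conditional probability at least $1/2$, and in that case $\Phi_i\le x-y<x/2$. So each step, with probability at least $\eta/2$, either follows the prescription or reaches the target. □

The next lemma compares volumes along paths, as in the method of Diaconis and Stroock (1991). Its essential feature is that the coefficient $4L$ does not depend on the constants in (2).

**Lemma 5.** *Assume (1) and (2), and let $L\ge2$. There are $K>1$, $B$ and $t_0$ such that, for all $t\ge t_0$ and all Borel sets $A$,*
$$V_A(Lt)\le4L\,V_A(t)+\frac{B}{G(Lt)}\int_t^{Kt}D_A\,d\mu. \tag{7}$$

**Proof.** Let $\tau=\min\{n:\Phi_n<t\}$. Iterating (2), we find $k$, $\varepsilon>0$ and $t_0\ge x_0$ such that $\Pr_x(\tau\le k)\ge\varepsilon$ whenever $t\ge t_0$ and $x\in[t,Lt]$. Fix such $t$ and $x$. Put
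$$K=\frac{8ka^{-k}L}{\varepsilon},\qquad\eta=\frac{\varepsilon}{4k},\qquad\Delta=\frac1{G(Lt)}\int_t^{Kt}D_A\,d\mu.$$
We discard three events, each of probability at most $\varepsilon/4$.

1. By (6), $\mathrm E_x[Z_i\,I(\tau\ge i)]\le2a^{-k}Lt$ for $i\le k$. Discard the event that $Z_i>Kt$ for some $i\le\min(\tau,k)$.

2. Given the past, $G(Z_i)/G(\Phi_{i-1})$ is uniform on $(0,1)$. Discard the event that one of the first $k$ ratios is below $\eta$. Since $G(\Phi_i)\ge G(Z_i)$, off this event we have $G(\Phi_i)\ge\eta^kG(Lt)$ for all $i\le k$.

3. The sum
$$\sum_{i=1}^kD_A(Z_i)\,I\{t<Z_i\le Kt,\ G(\Phi_{i-1})\ge\eta^kG(Lt)\}$$
has mean at most $k\eta^{-k}\Delta$. Discard the event that it exceeds $B_1\Delta$, where $B_1=4k\eta^{-k}/\varepsilon$.

Part of the event $\{\tau\le k\}$ remains. Hence there is a path $x=y_0,\dots,y_j$ with $y_i\ge t$ for $i<j$, with $y_j<t$, and with letters satisfying $\sum_iD_A(z_i)\le B_1\Delta$.

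Let $g$ be the isometry defined by this word, and let $I_x=g^{-1}((0,t))$. This is an open interval of length $t$ containing $x$. The trajectory of any $x'\in I_x$ is a path. Indeed, it ends in $(0,t)$, and its earlier points are at distance less than $t$ from points of $[t,\infty)$.

If $x'\in A\cap I_x$ and $g(x')\notin A$, then some step of this path leaves $A$. Reflections preserve $\lambda$, so
$$\lambda(A\cap I_x)\le V_A(t)+\sum_iD_A(z_i)\le V_A(t)+B_1\Delta.$$

The intervals $I_x$ cover $[t,Lt]$. Take a minimal finite subcover. No point lies in three of its members, and they all lie in $(0,(L+1)t)$, so there are at most $2(L+1)$ of them. Therefore
$$V_A(Lt)\le(2L+3)V_A(t)+2(L+1)B_1\Delta,$$
which implies (7). □

We now turn to the converse. An isoperimetric inequality controls typical states, whereas (2) concerns every large state. The next proof enlarges a single exceptional state to a set with small boundary.

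**Lemma 6.** *Condition (5) implies condition (2).*

**Proof.** We may assume that $h\le1$. By Lemma 3, the bounds (6) hold. So we can choose an integer $K\ge2$ such that
$$G(Kx)\le\theta G(x)\quad\text{for }x\ge x_0,\qquad\text{where }\theta=\frac h{64K}.$$
Put
$$n=8K,\qquad J=\lceil1/\theta\rceil,\qquad k=2nJ+n+1,\qquad\eta=\frac\theta{8kK}.$$

Fix $x\ge\max(x_0,2M)$ and let $\delta=x/(4k)$. Let $S$ consist of those $z\in(x/2,Kx]$ for which both $(z-\delta,z)$ and $(z,z+\delta)$ have $\mu$-measure at least $\eta G(x)$.

Cover $(x/2,Kx]$ by at most $4kK$ intervals of length $\delta$. In each of them, the points of $(x/2,Kx]$ outside $S$ lie in two end pieces of measure at most $\eta G(x)$ each. Thus
$$\mu\big((x/2,\infty)\setminus S\big)\le8kK\eta G(x)+G(Kx)\le2\theta G(x). \tag{8}$$

*Step 1: one path suffices.* Suppose that some $S$-path of length at most $k$ leads from $x$ to $(0,x/2]$. Stop it on its first entry, at $y_j$. Let $I_i$ be $(z_i,z_i+\delta)$ or $(z_i-\delta,z_i)$. Choose the side so that replacing $z_i$ by a point of $I_i$ raises the endpoint if $y_j\le x/4$, and lowers it otherwise.

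These replacements move each point by less than $k\delta=x/4$. So every word in $I_1\times\dots\times I_j$ gives a path ending in $(0,x/2]$. By Lemma 4, the probability in (2) is at least $(\eta/2)^k$, which does not depend on $x$.

It remains to derive a contradiction from the alternative:
$$\text{every $S$-path from $x$ of length at most $k$ stays above }x/2. \tag{9}$$

*Step 2: a finite skeleton.* Start with $R_0=\{x\}$ and $R_1=\varnothing$. Whenever there are $e\in\{0,1\}$, $y\in R_e$ and $z\in S$ with $z>y$ and $\operatorname{dist}(z-y,R_{1-e})>x/4$, add one such point $z-y$ to $R_{1-e}$.

Each $R_e$ lies in $(0,Kx)$ and has gaps larger than $x/4$. The procedure therefore stops, with $|R_0|+|R_1|\le n$. Put $R=R_0\cup R_1$. Each $y\in R_e$ is reached from $x$ by an $S$-path within $R$, whose length is less than $n$ and has parity $e$. By (9), $R\subset(x/2,\infty)$.

Let
$$\sigma=\sup\{\operatorname{dist}(z-y,R_{1-e}):e\in\{0,1\},\ y\in R_e,\ z\in S,\ z>y\}.$$
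Then $\sigma\le x/4$. By (8), the set $S\cap(x,\infty)$ is infinite, so $\sigma>0$. Choose $y\in R_e$, $z\in S$ and $y'\in R_{1-e}$ such that $d=|z-y-y'|$ lies in $[\sigma/2,\sigma]$.

*Step 3: a translation that can be repeated.* Concatenate the word leading to $y$, the letter $z$, and the reverse of the word leading to $y'$. The result has even length at most $2n$. It and its reverse therefore act as the translations by $d$ and $-d$, in some order. Let $w$ be either of these two words. The trajectory of $x$ under $w$ stays within $d\le x/4$ of $R$, so it is an $S$-path.

Let $u$ be the word leading to any given point of $R$. We claim that, for $0\le j\le J$, the trajectory of $x$ under $j$ copies of $w$ followed by $u$ is an $S$-path.

This is clear for $j=0$. If it holds for some $j<J$, then that path stays above $x/2$ by (9). Prefixing one more copy of $w$ moves its points by $\pm d$, so they remain positive. This proves the claim.

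Both choices of $w$ are available. Hence, for every $v\in R$ and $0\le j\le J$, the point $v-jd$ is reached from $x$ by an $S$-path of length less than $k$. Put $\ell=Jd$. Then
$$v-\ell>x/2\quad\text{and}\quad S\cap(v-\ell,v]=\varnothing\qquad(v\in R). \tag{10}$$
The first statement is immediate from (9). For the second, a point of $S$ in $(v-jd,v-(j-1)d]$ would take $v-jd$ into $(0,d]$ in one more step, contradicting (9).

*Step 4: a set with small boundary.* Let $A=\bigcup_{v\in R}(v-\ell,v+\ell)$ and $v_*=\min R$. Then
$$A\subset(x/2,\infty),\qquad\lambda(A)\le2n\ell,\qquad\pi(A)\ge\ell\,G(v_*).$$

Take $z\in S$. If $(v-\ell,v+\ell)$ contains a point below $z$, then $z>v$ by (10). So $z-v$ lies within $\sigma\le2d$ of $R$. The reflection at $z$ therefore maps all of $(v-\ell,v+\ell)$ into $A$, except for a set of measure at most $2d$. Thus $D_A(z)\le2nd\,I(z>v_*)$ on $S$.

Off $S$, we use $D_A(z)\le2n\ell\,I(z>x/2)$. Since $G(x)\le G(v_*)$, equations (4) and (8) give
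$$\partial(A)\le\Big(\frac{2n}J+4n\theta\Big)\ell\,G(v_*)\le6n\theta\,\pi(A)=\frac{3h}4\,\pi(A).$$
This contradicts (5). □

## 4. The main results

**Proof of Theorem 1.** Necessity follows from Lemmas 2, 3 and 6. For sufficiency, assume (1) and (2). We verify (5).

Put $\Gamma(x)=\int_x^\infty s^{-1}G(s)\,ds$, which is integrable because $\int\Gamma\,d\lambda=\int G\,d\lambda$. Let $c=(1-2^{-a})/2$. For $x\ge x_0$, (6) gives
$$c\,\frac{T(x)}x\le\frac{T(x)-T(2x)}{2x}\le\Gamma(x)\le\frac{T(x)}x.$$
Hence $4L\,\Gamma(Lx)\le4c^{-1}L^{-a}\Gamma(x)$ for $L\ge2$. Fix $L$ so large that $4c^{-1}L^{-a}\le1/2$, and take $K$, $B$ and $t_0\ge x_0$ from Lemma 5.

Let $A\subset(Lt_0,\infty)$. Multiply (7) by $G(Lt)/t$ and integrate over $t>t_0$. By Fubini's theorem and (4),
$$\int_A\Gamma(x)\,dx\le4L\int_A\Gamma(Lx)\,dx+B(\log K)\,\partial(A).$$
The first term on the right is at most half the left side. So $\int_A\Gamma\,d\lambda\le2B(\log K)\,\partial(A)$.

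Finally, $G(2x)\le T(x)/x\le\Gamma(x)/c$ on $A$, and Lemma 1 yields
$$\pi(A)\le\partial(A)+2\int_AG(2x)\,dx\le\Big(1+\frac{4B\log K}c\Big)\partial(A).$$
This is (5), and Lemma 2 completes the proof. □

Rule (3) comes from combinatorics on words, where it produces one palindromic prefix from two others (Fischler, 2006, Lemma 5.2). The set built in part (ii) below is a continuous version of iterated palindromic closure (de Luca, 1997; Fischler, 2006).

**Proof of Theorem 2.** (i) By Theorem 1, it suffices to prove (2). If (2) fails, Remark 1 provides $x_i\to\infty$ such that
$$\Pr{}_{x_i}\Big(\min_{n\le i}\Phi_n\le(1-1/i)x_i\Big)<1/i. \tag{11}$$
Passing to a subsequence, suppose that $\Lambda_{x_i}\to\Lambda$, and let $S$ be the support of $\Lambda$. If $1\in S$, then $\liminf_i\Lambda_{x_i}([1,3/2))>0$, which contradicts (11). So there is an $s_0\in S^*\cap(1,2)$.

For every $s\in S^*$ and $y\in(0,s)$, some $S$-path leads from $y$ to $s-y$. This is clear for $s\in S$. It is preserved by rule (3), because for $0<y<2s-s'$ the word $(s,s',s)$ gives the path
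$$y,\quad s-y,\quad s'-s+y,\quad 2s-s'-y.$$
In particular, a word $(z_1,\dots,z_j)$ in $S$ gives a path from $1$ to $s_0-1<1$.

For small $\delta$, every word in $\prod_l(z_l-\delta,z_l+\delta)$ gives a path from $1$ to $(0,s_0/2]$. Since $z_l\in S$, we have $\liminf_i\Lambda_{x_i}((z_l-\delta,z_l+\delta))>0$ for each $l$. Scale these intervals by $x_i$ and apply Lemma 4 with $\gamma=s_0/2$. The resulting lower bound contradicts (11).

(ii) Let $\Lambda_{x_i}\to\Lambda$, where $x_i\to\infty$ and $\kappa=\kappa(\Lambda)>2$, and let $S$ be the support of $\Lambda$. By Remark 2, $S^*\cap(1,\infty)$ is a finite or infinite sequence $\kappa=s_1<s_2<\cdots$. It contains $S$. Define
$$A_1=(1,\kappa-1),\qquad A_{j+1}=A_j\cup(s_{j+1}-A_j).$$
Then $A_j\subset(1,s_j-1)$, and $A_j$ is symmetric about $s_j/2$.

We show by induction that $A_{j+1}\cap(0,s_j)=A_j$. Let $y\in A_j$, and suppose that $v=s_{j+1}-y<s_j$. Put $y'=s_j-y\in A_j$ and $u=s_j-v>0$. Then
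$$2s_j-s_{j+1}=y'+u>1,$$
so rule (3) shows that $y'+u=s_l$ for some $l<j$. By the induction hypothesis, $y'\in A_j\cap(0,s_l)=A_l$. The symmetry of $A_l$ gives $u\in A_l\subset A_j$, and the symmetry of $A_j$ gives $v\in A_j$, as required.

Thus $A=\bigcup_jA_j\subset(1,\infty)$ satisfies $A\cap(0,s_j)=A_j$ for all $j$. In particular, $D_A=0$ and $V_A\ge\kappa-2$ on $S$.

The functions $V_A$ and $D_A=V_A-1_A*1_A$ are continuous, vanish on $(0,1]$, and are at most $z$ at $z$. The laws $\Lambda_x$, $x\ge x_0$, are uniformly integrable by (6), since
$$\int_K^\infty s\,\Lambda_x(ds)=\frac{KG(Kx)}{G(x)}+\frac{T(Kx)}{xG(x)}.$$
Therefore, by (4),
$$\frac{\partial(x_iA)}{\pi(x_iA)}=\frac{\int D_A\,d\Lambda_{x_i}}{\int V_A\,d\Lambda_{x_i}}\longrightarrow\frac{\int D_A\,d\Lambda}{\int V_A\,d\Lambda}=0.$$
As $x_iA\subset(x_i,\infty)$, condition (5) fails. □

**Proof of Theorem 3.** We use the inversion and monotone density theorems for regularly varying functions (Bingham, Goldie and Teugels, 1987, Sections 1.5 and 1.7).

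By convexity, the index $\alpha$ of $\varphi(1-u)$ is at least $1$. So $\int_0^xG=1-T(x)$ is regularly varying at $0$ with index $1/\alpha$, and
$$\frac{G(2x)}{G(x)}\to2^{1/\alpha-1}>\frac12\qquad(x\downarrow0).$$
Also $\int_0^\infty zf(z)\,dz=T(0)=1$. Hence assumption $\mathcal B$ holds. Since $C(u,u)/u=T(2x)/T(x)$ for $u=T(x)$, the first two assertions follow from Lemma 3, Theorem 1 and Corollary 1.

Suppose that $\varphi$ is regularly varying at zero with index $-\alpha'$. If $\alpha'>0$, then $G$ is regularly varying at infinity with index $-1-1/\alpha'$. If $\alpha'=0$, then $T(cx)/T(x)\to0$ for every $c>1$, and
$$\frac{G(3x/2)}{G(x)}\le\frac{4T(5x/4)}{T(x)-T(2x)}\to0.$$
In either case, both (1) and condition (a) of Corollary 1 hold. □

We end with the boundary case of Theorem 2.

**Example 4.** Take $N$ and $X$ as in Example 2, with $b=2$, so that $r<1/2$. Put
$$Z^\pm=(2^N\pm N)\,I(N\ge1)+X.$$
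Both variables satisfy assumption $\mathcal A$ and have $G(x)\asymp x^{-\beta}$, so (1) holds. They have the same limit laws, and the largest value of $\kappa$ is $2$. We show that $Z^+$ generates a geometrically ergodic chain and $Z^-$ does not.

For $Z^+$, let $y_n=2^n+n$, and take $x\in[y_n,y_{n+1})$ with $n\ge3$. The intervals $I_1=(y_{n+1},y_{n+1}+1)$ and $I_2=(y_n,y_n+1)$ each have $\mu$-measure at least a fixed multiple of $G(x)$. Every word in $I_1\times I_2$ gives a path from $x$ to a point below $x-2^n\le2x/3$. By Lemma 4 and Remark 1, condition (2) holds, and Theorem 1 applies.

For $Z^-$, let $y_j=2^j-j$, so that $y_{j+1}-2y_j=j-1$. Fix $n\ge2$ and define
$$A_{n+1}=(y_n,\,y_{n+1}-y_n),\qquad A_{j+1}=A_j\cup(y_{j+1}-A_j)\quad(j>n),\qquad A=\bigcup_{j>n}A_j.$$
For $j>n$, the set $A\cap(0,y_j)=A_j$ is symmetric about $y_j/2$ and consists of $2^{j-n-1}$ intervals of length $n-1$. Also $A\subset(y_n,\infty)$.

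It follows that $D_A(y_j+v)\le2^{j-n}v$ for $j\ge n$ and $v>0$. On the event $\{N<n\}$, we use $D_A(z)\le\max(z-y_n,0)$. By (4),
$$\partial(A)\le\sum_{j\ge n}r^j2^{j-n}+e^{-(y_n-y_{n-1})}=O(r^n),\qquad\pi(A)\ge(n-1)(1-r)r^{n+1}.$$
Letting $n\to\infty$ shows that (5) fails, so this chain is not geometrically ergodic.
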